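# The Cost of Price Discovery in Noisy Combinatorial Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many more noisy value queries it takes to find an approximate competitive equilibrium (CE) of a combinatorial market than to verify one. With $n$ buyers, the answer is a factor of $n$, up to logarithms. We first characterize the cost of verification in every market. We then give two algorithms that learn an $\varepsilon$-CE. The first spends $\tilde O(n)$ times this cost on every market, and we prove a matching lower bound. The second runs in polynomial time given a solver for welfare maximization. It is locally minimax optimal, up to logarithms, on neighborhoods of essentially the smallest possible radius. It spends $\tilde O(n^2)$ times the cost of verification, and no polynomial-time algorithm with an NP oracle improves this exponent unless the polynomial hierarchy collapses.

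## 1 Introduction

In a combinatorial market, such as a sale of spectrum licenses or airport slots, buyers attach values to bundles of indivisible goods. A competitive equilibrium (CE) is an allocation with prices at which no buyer wants another bundle and the seller wants no other allocation.

Areyan Viqueira, Cousins, and Greenwald [2] introduced *noisy* combinatorial markets, where a buyer can only sample estimates of its values. They gave a baseline that samples all buyer–bundle pairs equally often, and an algorithm that prunes pairs which cannot belong to an efficient allocation. Pruning saved many samples in their experiments. However, the savings tended to shrink as buyers were added, and finding pairs to prune was computationally expensive. This leaves open how many samples a given market requires, and how much computation it takes to get by with that many.

Prices suggest a benchmark. A market maker who correctly guessed the market could post a well-chosen equilibrium, and each buyer would only need to check its own bundle against the alternatives. We show that the cost of the cheapest such check is, up to logarithms, the least that any correct algorithm can spend on that market. We call it the *cost of verification*.

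Our main result is that discovering an $\varepsilon$-CE costs $\tilde\Theta(n)$ times as much in the worst case, where $n$ is the number of buyers (Theorems 2 and 4). If the learner may return a $\kappa\varepsilon$-CE, for $1\le\kappa\le n$, the factor is $\tilde\Theta(n/\kappa)$. The upper bound is attained by our Elicitation Algorithm with Optimism (EAO). It finds the market that is cheapest to verify among those consistent with its samples, and then repairs that market's equilibrium. A polynomial gap remains even for unit-demand buyers (Theorem 5).

Our Elicitation Algorithm with Anchoring (EAA) needs only polynomially many welfare maximizations. Whatever it spends on a market, every correct algorithm spends nearly as much on some market at distance slightly more than $\varepsilon$ (Theorem 3). No algorithm meets the corresponding benchmark at distance slightly less than $\varepsilon$. On the uniform unit-demand markets of [2], with $m$ goods, EAA uses $\tilde O(nm/\varepsilon+(n+m)/\varepsilon^2)$ samples, where the baseline uses $\tilde\Theta(nm/\varepsilon^2)$.

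Finally, we prove that a tradeoff between computation and samples is unavoidable. EAA is always within $\tilde O(n^2)$ of the cost of verification. Unless the polynomial hierarchy collapses, this exponent is optimal in polynomial time, even if welfare maximization is free (Theorem 6).

**Related Work.** Our model is that of [2]. Nisan and Segal [16] showed that equilibrium prices are the certificates of efficiency in communication protocols. Hudson and Sandholm [10] compared elicitation policies with an omniscient elicitor, using exact queries. Immorlica et al. [11] showed that price discovery can force wasteful information acquisition in a Bayesian model of college admissions. We quantify a similar phenomenon in a prior-free model with transfers.

The closest statistical work is by Chen et al. [5], who identify an exactly optimal set from a family $\mathcal F$ within a factor of roughly $\log|\mathcal F|$ of an instance-wise lower bound, and show that this factor is necessary. Our subroutine Refine adapts their successive sampling programs. The problems differ: errors average out across buyers in a welfare comparison, whereas a CE must satisfy each buyer separately. Also, our hard markets in Theorem 4 have at most $n^4$ candidate allocations, so our gap does not come from a union bound. Karnin [13] separates finding from verifying in structured bandits. Degenne and Koolen [6] treat problems with several correct answers as the failure probability tends to zero, while our lower bounds concern moderate confidence.

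Jagadeesan et al. [12] compute equilibria of upper confidence bounds to minimize regret in matching markets, and our subroutine Repair builds on that idea. EAA is a discrete form of the recursive regularization of Allen-Zhu [1] and Foster et al. [8]. Our certificates strengthen the inequality in Ekeland's variational principle [7]. Brukhim et al. [4] prove that query-efficient bandit learning can be NP-hard; the barrier we find survives an NP oracle.

## 2 Model

There are $n$ buyers and a finite set of goods. Each buyer has a public list of bundles, containing $\emptyset$ and at least one other bundle. The lists may contain all bundles. In a *unit-demand* market they contain only $\emptyset$ and single goods. Let $\mathcal I$ be the set of pairs $(i,B)$ where $B$ is a nonempty bundle on $i$'s list, and assume $|\mathcal I|\ge2$. A *market* is a vector $v\in\mathbb R^{\mathcal I}$. Vectors in $\mathbb R^{\mathcal I}$ are extended by zero to the pairs $(i,\emptyset)$, and inequalities between vectors are coordinatewise.

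An *allocation* $S=(S_1,\dots,S_n)$ consists of disjoint listed bundles. We identify it with its set of $n$ pairs. We write $x(A)=\sum_{e\in A}x_e$, so $v(S)$ is the welfare of $S$. The symmetric difference of $S$ and $T$ is $S\triangle T$, and $d(S,T)$ is the number of buyers with $S_i\ne T_i$. The *gap* of $T$ is $g_v(T)=\max_U v(U)-v(T)$. We drop the subscript when it is clear.

**Definition 1 (Approximate Competitive Equilibrium [2]).** An allocation $S$ and price functions $P=(P_1,\dots,P_n)$ form an *$\varepsilon$-CE* of $v$ if:

- (UM) $v_i(S_i)-P_i(S_i)+\varepsilon\ge v_i(B)-P_i(B)$ for every buyer $i$ and listed bundle $B$;
- (RM) $\sum_iP_i(S_i)\ge\sum_iP_i(T_i)$ for every allocation $T$.

Adding a constant to all of one buyer's prices, or to all of its values, affects neither condition. An exact CE always exists [3]: take an optimal allocation and $P=\max(v,0)$. A unit-demand market has one with nonnegative item prices that vanish on unsold goods [17]. Our goal is to learn one $\varepsilon$-CE.¹

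We measure the distance between markets by
$$\operatorname{dist}(u,v)=\max_{i,B,B'}\big|(u_i(B)-u_i(B'))-(v_i(B)-v_i(B'))\big|,$$
which lies between $\|u-v\|_\infty$ and $2\|u-v\|_\infty$. An $\alpha$-CE of $u$ is an $(\alpha+\operatorname{dist}(u,v))$-CE of $v$.

**Definition 2 (Certificate).** Let $\Delta_\varepsilon(S,T)=v(S)-v(T)+\varepsilon\, d(S,T)$. An *$\varepsilon$-certificate* of $v$ is an allocation $S$ with a vector $w\in(0,\infty)^{\mathcal I}$ such that
$$w(S\triangle T)\le\Delta_\varepsilon(S,T)\quad\text{for every allocation }T.$$
The *cost* of $w$ is $c(w)=\sum_{e\in\mathcal I}w_e^{-2}$. We write $H_\varepsilon(v)$ for the least cost of an $\varepsilon$-certificate, and $V_\varepsilon(v)=|\mathcal I|+H_\varepsilon(v)$.

An optimal allocation with $w\equiv\varepsilon/2$ is a certificate, so $H_\varepsilon(v)\le4|\mathcal I|/\varepsilon^2$.

Certificates correspond to prices. Given an $\varepsilon$-CE $(S,P)$, define its *margins* by
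$$\sigma_{i,B}=\big(v_i(S_i)-P_i(S_i)\big)-\big(v_i(B)-P_i(B)\big)+\varepsilon\quad(B\ne S_i),\qquad \sigma_{i,S_i}=\min_{B\ne S_i}\sigma_{i,B}.$$

**Lemma 1 (First Welfare Theorem with Margins).**

1. If $(S,P)$ is an $\varepsilon$-CE of $v$, then $\Delta_\varepsilon(S,T)\ge0$ for all $T$, and $H_\varepsilon(v)\le4\sum_{e\in\mathcal I}\sigma_e^{-2}$. In particular, $g(S)\le n\varepsilon$.
2. If $(S,w)$ is an $\varepsilon$-certificate of $v$, there are prices $P$ such that $(S,P)$ is an $\varepsilon$-CE of every $u$ with $|u-v|\le w$.

*Proof.* By RM,
$$0\le\sum_{i:\,T_i\ne S_i}\sigma_{i,T_i}=\Delta_\varepsilon(S,T)-\big(P(S)-P(T)\big)\le\Delta_\varepsilon(S,T).$$
If some margin on $\mathcal I$ is zero, the bound on $H_\varepsilon$ is trivial. Otherwise $\sigma/2$, restricted to $\mathcal I$, gives a certificate, because $\sigma_{i,S_i}\le\sigma_{i,T_i}$.

For part 2, let $P=v-w+\varepsilon$ on the pairs of $S$, and $P=v+w$ elsewhere. Then $P(S)-P(T)=\Delta_\varepsilon(S,T)-w(S\triangle T)\ge0$, which is RM. For $B\neq S_i$ we have $\sigma_{i,B}=w_{i,S_i}+w_{i,B}$, so UM holds in every such $u$. ∎

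¹ Theorem 4 of [2] states a containment for the whole set of CE after pruning. We do not use it, and it can fail for personalized prices. At $P=v$ every buyer is indifferent among all bundles, so one sufficiently overestimated pruned value breaks that equilibrium.

## 3 Learning Methodology

A query to $e\in\mathcal I$ returns $v_e$ plus independent standard Gaussian noise. Our upper bounds use only that the noise is 1-sub-Gaussian, so after rescaling they also cover the bounded noise of [2]. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/100$. We set $\Lambda=\ln(|\mathcal I|/(\varepsilon\delta))$, and $\tilde O$ hides powers of $\Lambda$.

**Definition 3 (Learner).** A learner knows the lists, queries adaptively, and may randomize. It is *$(\varepsilon,\delta)$-correct* if, in every market, it outputs something other than an $\varepsilon$-CE with probability at most $\delta$. It *uses* $q$ queries on $v$ if it stops within $q$ queries with probability at least $1-\delta$. It *needs* $q$ queries on $v$ if it stops within $q$ queries with probability at most $1/2$.

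Our algorithms first query each pair once, and they keep all samples. By a union bound, with probability at least $1-\delta$, the mean of the first $t$ samples of $e$ is within $\sqrt{2\ln(4|\mathcal I|t^2/\delta)/t}$ of $v_e$ for all $e$ and $t$. We analyze all our algorithms on this event.

The primitive $\mathrm{Measure}(r)$ samples each $e$ until this radius is at most $r_e$, and returns the means $\hat v$. Thus $|\hat v-v|\le r$. Every $r$ we use has cost polynomial in $|\mathcal I|/\varepsilon$, so a call makes $O(\Lambda\,c(r))$ queries. An algorithm whose calls have total cost $C$ therefore uses $|\mathcal I|+O(\Lambda C)$ queries.

**Theorem 1 (Cost of Verification).** Let $v$ be any market.

1. Every $(\varepsilon,\delta)$-correct learner needs $\Omega(|\mathcal I|+H_\varepsilon(v)/\log|\mathcal I|)$ queries on $v$.
2. Some $(\varepsilon,\delta)$-correct learner uses $|\mathcal I|+O(\Lambda H_\varepsilon(v))$ queries on $v$.

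*Proof.* Part 1 is proved in the Appendix. For part 2, fix a cheapest certificate $(S,w)$ of $v$, with prices $P$ from Lemma 1. Call $\mathrm{Measure}(w/2)$. If $|\hat v-v|\le w/2$, output $(S,P)$. This is correct because the true market is then within $w$ of $v$, and it is what happens when the true market is $v$. Otherwise, measure every pair to radius $\varepsilon/2$ and output an exact CE of the estimates. ∎

The learner in part 2 is tailored to $v$. We now ask how close a single learner can come to $V_\varepsilon(v)$ on every $v$.

### 3.1 Two Subroutines

Call $w\in(0,\infty)^{\mathcal I}$ *$\gamma$-admissible* for $v$ if
$$w(T\triangle U)\le g(T)+g(U)+\gamma\quad\text{for all }T,U.$$
Let $R_\gamma(v)$ be the least cost of such a vector. It is nonincreasing in $\gamma$, and
$$R_{t\gamma}(v)\le t^{-2}R_\gamma(v)\quad(0<t\le1),\qquad R_{2n\varepsilon}(v)\le H_\varepsilon(v)\le R_\varepsilon(v).\tag{1}$$
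The first inequality follows by scaling $w$ by $t$. For the second, a certificate satisfies $w(S\triangle T)\le g(T)+n\varepsilon$, and $T\triangle U\subseteq(S\triangle T)\cup(S\triangle U)$. For the third, an $\varepsilon$-admissible vector forms a certificate with any optimal allocation.

A *$\gamma$-estimate* of $v$ is a pair $(\hat v,r)$ such that $|\hat v-v|\le r$ and $4r$ is $\gamma$-admissible for $v$.

**Lemma 2 (Refinement).** For $\gamma\ge\varepsilon/8$, a procedure $\mathrm{Refine}(v,\gamma)$ returns a $\gamma$-estimate $(\hat v,r)$ with $c(r)=O(R_\gamma(v))$, at total cost $O(\Lambda R_\gamma(v))$. Any optimal allocation of $\hat v$ has gap at most $\gamma/3$ in $v$. The procedure runs in polynomial time given a welfare-maximization oracle.

*Proof.* The initial samples have radius $r_0=\sqrt{2\ln(4|\mathcal I|/\delta)}$, so they give a $\beta$-estimate for any $\beta\ge8nr_0$. Start from the least such $\beta$ of the form $2^j\gamma$ with $j\ge1$. We show how to halve $\beta$, which must be done $O(\Lambda)$ times.

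In a $\beta$-estimate, the error in $\hat v(T)-\hat v(U)$ is at most $(g(T)+g(U)+\beta)/4$. Let $\hat S$ be optimal for $\hat v$, and let $\hat g=g_{\hat v}$. Comparing $\hat S$ and $T$ with a true optimum gives $g(\hat S)\le\beta/3$ and $\hat g(T)\ge(3g(T)-\beta)/4$. Comparing $T$ with $\hat S$ gives $\hat g(T)\le(5g(T)+\beta)/4$. Hence
$$\tfrac12\big(g(T)+\tfrac\beta2\big)\le\hat g(T)+\tfrac\beta2\le\tfrac32\big(g(T)+\tfrac\beta2\big).\tag{2}$$

Solve the following program to within a factor of 2 (see the Appendix):
$$\text{minimize }c(w)\quad\text{subject to}\quad w(\hat S\triangle T)\le\hat g(T)+\beta\ \text{ for all }T.\tag{3}$$
By (2), half of any $\beta$-admissible vector is feasible, so $c(w)\le8R_\beta(v)\le8R_\gamma(v)$. Again by (2),
$$w(T\triangle U)\le\hat g(T)+\hat g(U)+2\beta\le3\big(g(T)+g(U)+\beta\big).$$
So $w/6$ is $(\beta/2)$-admissible, and $\mathrm{Measure}(w/24)$ gives a $(\beta/2)$-estimate. ∎

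The next subroutine turns a certificate that holds up to an additive error into an equilibrium, with no loss in accuracy. It may change the allocation.

**Lemma 3 (Repair).** Let $\alpha>0$ and $D\ge1$, and suppose that
$$w(S\triangle T)\le\Delta_\alpha(S,T)+D\alpha\quad\text{for all }T.$$
Then a procedure $\mathrm{Repair}(S,w,\alpha,D)$ returns an $\alpha$-CE of $v$ at cost $16D^2c(w)$.

*Proof.* Let $\rho=w/(4D)$ and $\hat v=\mathrm{Measure}(\rho)$. Define $\tilde v=\hat v-\rho+\alpha$ on the pairs of $S$, including any empty ones, and $\tilde v=\hat v+\rho$ elsewhere. Return any exact CE $(T,P)$ of $\tilde v$.

The bias $b=\tilde v-v$ satisfies $b_e\in[\alpha-2\rho_e,\alpha]$ on $S$ and $b_e\in[0,2\rho_e]$ elsewhere. Since $T$ is optimal for $\tilde v$,
$$0\le\tilde v(T)-\tilde v(S)\le2\rho(S\triangle T)-\Delta_\alpha(S,T)\le D\alpha-(4D-2)\rho(S\triangle T).$$
Thus $\rho(S\triangle T)\le\alpha/2$, and $b_e\in[0,\alpha]$ for all $e\in S\triangle T$. It follows that $b_e\le\alpha$ on $T$ and $b_e\ge0$ off $T$. So for every $i$ and $B\ne T_i$,
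$$v_i(T_i)-P_i(T_i)+\alpha\ \ge\ \tilde v_i(T_i)-P_i(T_i)\ \ge\ \tilde v_i(B)-P_i(B)\ \ge\ v_i(B)-P_i(B).$$
RM does not depend on the values. ∎

Both of our algorithms end with Repair. In unit-demand markets they can therefore output item prices. In general they output personalized bundle prices.

### 3.2 Optimistic Algorithm

By (1), resolving welfare to within $n\varepsilon$ costs about $H_\varepsilon(v)$ at most. Resolving it to within $\varepsilon$ would yield an equilibrium, but may cost $n^2$ times as much. For $\kappa=1$, EAO gains this factor of $n$ in precision in two steps of $\sqrt n$. Between the steps it chooses a new sampling vector, so that their costs add.

**Algorithm 1: Elicitation Algorithm with Optimism (EAO).**
*Input:* $\varepsilon$, $\delta$, and $\kappa\in[1,n]$. Let $\lambda=\sqrt{n/\kappa}$.

1. Let $r$ be the radii returned by $\mathrm{Refine}(v,n\varepsilon)$.
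2. Let $\hat v=\mathrm{Measure}(r/\lambda)$.
3. Among all markets $u$ with $|u-\hat v|\le r/\lambda$ and all $\varepsilon$-certificates $(S,w)$ of $u$, choose one minimizing $c(w)$.
4. Return $\mathrm{Repair}(S,\tfrac23w,\kappa\varepsilon,4\lambda)$.

**Theorem 2 (Guarantees of EAO).** EAO is $(\kappa\varepsilon,\delta)$-correct. On every market $v$, it uses
$$|\mathcal I|+O\big(\Lambda\,(n/\kappa+\Lambda)\,H_\varepsilon(v)\big)\ \text{ queries.}$$

*Proof.* Write $H=H_\varepsilon(v)$. By (1), $R_{n\varepsilon}(v)\le4H$. So step 1 costs $O(\Lambda H)$ and step 2 costs $O(\lambda^2H)$. The true market is a candidate in step 3, so $c(w)\le H$, and step 4 costs $O(\lambda^2H)$.

It remains to check the hypothesis of Lemma 3. We have $|u-v|\le2r/\lambda$, and $4r$ is $n\varepsilon$-admissible for $v$. Transferring the certificate from $u$ to $v$ gives
$$w(S\triangle T)\le\Delta_\varepsilon(S,T)+\frac{g(S)+g(T)+n\varepsilon}{2\lambda},\tag{4}$$
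where $\Delta$ and $g$ refer to $v$.

Taking $T$ optimal and using $\lambda\geq1$ gives $0\le-g(S)+n\varepsilon+(g(S)+n\varepsilon)/2$, so $g(S)\le3n\varepsilon$. For any $T$, it follows that $g(T)\le3n\varepsilon+\Delta_\varepsilon(S,T)$. Substituting into (4),
$$w(S\triangle T)\le\Big(1+\frac1{2\lambda}\Big)\Delta_\varepsilon(S,T)+\frac{7n\varepsilon}{2\lambda}.$$
Divide by $1+1/(2\lambda)\in[1,3/2]$ and use $n/\lambda=\lambda\kappa$. This gives
$$\tfrac23w(S\triangle T)\le\Delta_{\kappa\varepsilon}(S,T)+4\lambda\cdot\kappa\varepsilon,$$
as required. ∎

### 3.3 Anchoring Algorithm

Step 3 of EAO seeks an allocation that satisfies a condition against all other allocations. Theorem 6 shows that a welfare solver is unlikely to suffice for this search. Our second algorithm avoids it by repeatedly giving a small bonus to its current allocation.

Let $v\oplus\eta A$ be the market obtained by adding $\eta$ to each $v_i(A_i)$, and then shifting each buyer's values to restore $v_i(\emptyset)=0$. Up to a constant, the welfare of $T$ becomes $v(T)-\eta\,d(A,T)$. The new market is within distance $\eta$ of $v$, and samples of $v$ give samples of it.

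**Algorithm 2: Elicitation Algorithm with Anchoring (EAA).**
*Input:* $\varepsilon$, $\delta$, and $\theta\in(0,1/2]$. Let $J=\lceil\log_2 8n\rceil$, $\eta=\theta\varepsilon/J$, $\gamma_k=2n\varepsilon/2^k$, and $v^0=v$.

1. For $k=0,\dots,J$: let $(\hat v^k,r^k)=\mathrm{Refine}(v^k,\gamma_k)$, let $A^k$ be optimal for $\hat v^k$, and let $v^{k+1}=v^k\oplus\eta A^k$.
2. Return $\mathrm{Repair}(A^J,4r^J,\varepsilon/2,1)$, run on the market $v^J$.

**Theorem 3 (Guarantees of EAA).** Let
$$H^+(v)=\sup\{H_\varepsilon(u):\operatorname{dist}(u,v)\le(1+\theta)\varepsilon\}.$$
EAA is $(\varepsilon,\delta)$-correct and runs in polynomial time given a welfare-maximization oracle. On every $v$, it uses $|\mathcal I|+O(\theta^{-2}\Lambda^5H^+(v))$ queries. Moreover, $H^+(v)\le36n^2H_\varepsilon(v)$.

*Proof.* In the market $v^J$, we have $g(A^J)\le\gamma_J/3$ and $\gamma_J\le\varepsilon/4$. Hence
$$4r^J(A^J\triangle T)\le g(A^J)+g(T)+\gamma_J\le v^J(A^J)-v^J(T)+\varepsilon/2.$$
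Lemma 3 gives an $(\varepsilon/2)$-CE of $v^J$. Since $\operatorname{dist}(v^J,v)\le J\eta\le\varepsilon/2$, this is an $\varepsilon$-CE of $v$.

For the query bound, by Lemma 2 and $J=O(\Lambda)$, it suffices to show
$$R_{\gamma_k}(v^k)\le64(J/\theta)^2H^+(v)\quad(0\le k\le J).\tag{5}$$
For $k=0$ this follows from (1). For $k\ge1$, write $u=v^k$, $A=A^{k-1}$, $\gamma=\gamma_k$, and $g=g_u$. Let $O$ be optimal for $u$. The gap of $A$ in $v^{k-1}$ is at most $\gamma_{k-1}/3\le\gamma$, so
$$g(T)\ge u(A)-u(T)\ge\eta\,d(A,T)-\gamma.$$
Applying this to both $T$ and $O$ yields
$$d(O,T)\le\big(g(T)+2\gamma\big)/\eta.\tag{6}$$

The market $u'=u\oplus\varepsilon O$ is within distance $(1+\theta)\varepsilon$ of $v$. It therefore has an $\varepsilon$-certificate $(S,w)$ with $c(w)\le H^+(v)$. We must have $S=O$, since otherwise
$$0<w(S\triangle O)\le u'(S)-u'(O)+\varepsilon\,d(S,O)=u(S)-u(O)\le0.$$
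By (6), then,
$$w(O\triangle T)\le g(T)+2\varepsilon\,d(O,T)\le(4\varepsilon/\eta)\big(g(T)+\gamma\big).$$
So $\eta w/(8\varepsilon)$ is $\gamma$-admissible for $u$, which proves (5).

Finally, if $\operatorname{dist}(u,v)\le2\varepsilon$, then $g_v\le g_u+2n\varepsilon$. By (1),
$$H_\varepsilon(u)\le R_\varepsilon(u)\le36n^2R_{6n\varepsilon}(u)\le36n^2R_{2n\varepsilon}(v)\le36n^2H_\varepsilon(v).\qquad∎$$

By Theorem 1, every correct learner needs $\Omega(|\mathcal I|+H^+(v)/\log|\mathcal I|)$ queries on some market within distance $(1+\theta)\varepsilon$ of $v$. For fixed $\theta$, EAA is thus locally minimax optimal at every market, up to logarithms.

**Corollary 1 (Random Unit-demand Markets).** Suppose $n$ unit-demand buyers have independent values $v_{ij}\in[0,1]$ for $m$ goods, with densities at most $\phi$. With probability at least $1-e^{-(n+m)}$ over the market, EAA with $\theta=1/2$ uses $\tilde O(\phi nm/\varepsilon+(n+m)/\varepsilon^2)$ queries.

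*Proof.* Let $\operatorname{dist}(u,v)\le2\varepsilon$. Take an exact CE of $u$ with item prices $p_j$ and utilities $\pi_i$, all in $[0,3]$. Viewed as an $\varepsilon$-CE, it has margins $\sigma_{ij}\ge|\pi_i+p_j-u_{ij}|+\varepsilon$.

Round $\pi,p$ down to multiples $\pi',p'$ of $\varepsilon$, and let $y_{ij}=|\pi_i'+p_j'-v_{ij}|$. Then $\sigma_{ij}\ge(y_{ij}+\varepsilon)/5$. Lemma 1 gives
$$H_\varepsilon(u)\le\frac{100}{\varepsilon^2}\sum_{i,j}X_{ij},\qquad X_{ij}=\frac{\varepsilon^2}{(y_{ij}+\varepsilon)^2}.$$

For fixed $(\pi',p')$, the $X_{ij}\in[0,1]$ are independent with mean at most $2\phi\varepsilon$. Hence $\mathbf E\exp(\sum X_{ij})\le\exp(4\phi\varepsilon nm)$. There are at most $(4/\varepsilon)^{n+m}$ choices of $(\pi',p')$. By Markov's inequality and a union bound, with the stated probability all of them satisfy
$$\sum_{i,j} X_{ij}\le4\phi\varepsilon nm+(n+m)\big(1+\ln(4/\varepsilon)\big).$$
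Now apply Theorem 3. ∎

For comparison, at confidence radius $\hat\varepsilon$, the rule of [2] prunes a pair only if forcing it lowers empirical welfare by more than $2n\hat\varepsilon$. Here the loss is at most $2+3\hat\varepsilon$. For $n\ge3$, that rule prunes nothing while $\hat\varepsilon\ge2/n$.

## 4 Lower Bounds

### 4.1 Setup

We use a standard change of measure. Cut a learner off after $q$ queries, and let $\xi\in\mathbb R^{\mathcal I}$ be random. Let $Q_0$ be the joint law of $\xi$ and an independent run on $v$. Let $Q_1$ be the joint law of $\xi$ and a run on $v+\xi$. If $N_e$ counts the queries to $e$, the divergence decomposition [15, Lemma 15.1] gives $\mathrm{KL}(Q_0\|Q_1)=\frac12\sum_e\mathbf E_v[N_e]\,\mathbf E[\xi_e^2]$. By Pinsker's inequality, every event $F$ satisfies
$$|Q_0(F)-Q_1(F)|\le\tfrac12\sqrt{q\max_e\mathbf E[\xi_e^2]}.\tag{7}$$

Our hard markets contain $K$ groups of tied pairs. One pair is raised, which makes its group cheap to verify. A learner must either find that group or pay to verify a tied one.

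**Lemma 4 (Hidden Pair).** Let $v^0$ contain $K$ disjoint groups of $L\ge2$ pairs, where the pairs in each group have the same buyer and the same value. Suppose the following holds whenever $0\le\xi\le2\alpha$ is supported on the groups: every $\alpha$-CE of $v^0+\xi$ allocates a pair from some group, and this pair can feasibly be replaced by any other pair of that group.

Then every $(\alpha,\delta)$-correct learner needs $L/(100\alpha^2)$ queries on some market $v^e$, obtained from $v^0$ by raising one grouped pair $e$ by $\alpha\sqrt K$.

*Proof.* Let $q=L/(100\alpha^2)$, and let $p$ be the probability of stopping within $q$ queries on $v^0$.

First let $\xi$ raise one uniformly random pair in each group by $2\alpha$, so that $\mathbf E[\xi_e^2]\le4\alpha^2/L$. In an $\alpha$-CE of $v^0+\xi$, a replaceable pair must be the raised pair of its group. Otherwise, replacing it would violate $\Delta_\alpha\ge0$ in Lemma 1. So any fixed output is correct with probability at most $1/L$. Applying (7) to the event of stopping with an output that is wrong for $v^0+\xi$ gives $p(1-1/L)\le\delta+0.1$. Hence $p\le0.22$.

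Next let $\xi$ raise a single uniformly random grouped pair by $\alpha\sqrt K$, so that $\mathbf E[\xi_e^2]\le\alpha^2/L$. By (7), the average over $e$ of the probability of stopping within $q$ queries on $v^e$ is at most $0.22+0.05<1/2$. ∎

### 4.2 Markets with Complements

**Theorem 4 (Optimality of EAO).** Let $n$ be prime, $1\le\kappa\le n$, and $\varepsilon\le1/n$. There are lists for $n$ buyers such that every $(\kappa\varepsilon,\delta)$-correct learner needs $\Omega\big((n/\kappa)V_\varepsilon(v)\big)$ queries on some market $v$.

*Proof.* Let $\alpha=\kappa\varepsilon$, $K=\lfloor n/\kappa\rfloor$, and $L=n^3$. The goods are the points of the plane $\mathbb F_n^2$, together with $z_1,\dots,z_L$. Index the buyers by $\mathbb F_n$, and define the lines
$$\ell_{i,k}=\{(x,kx+i):x\in\mathbb F_n\},\qquad 0\le k<K.$$
Buyer $i\ne0$ lists the $K$ lines $\ell_{i,k}$. Buyer $0$ lists the bundles $\ell_{0,k}\cup\{z_l\}$, which form one group for each $k$. In $v^0$, every nonempty listed bundle has value $C=2n\varepsilon$.

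Lines of different slopes meet, so an allocation uses a single slope. An unserved buyer can always be added, for a gain of at least $C>\alpha$. By Lemma 1, every $\alpha$-CE of $v^0+\xi$ serves every buyer when $\xi\geq0$. So Lemma 4 applies, and the learner needs $L/(100\alpha^2)$ queries on some $v^e$.

We now bound $V_\varepsilon(v^e)$. Let $k$ be the slope of $e$. Allocate the lines of slope $k$, using the pair $e$ for buyer $0$. Price each point outside $\ell_{0,k}$ at $\varepsilon/2$, and all other goods at zero. Every good with a positive price is sold, so RM holds. A buyer $i\ne0$ pays $n\varepsilon/2$, while any line of another slope costs $(n-1)\varepsilon/2$. This is an $\varepsilon$-CE, with margins of at least:

- $\varepsilon/2$ for all pairs of buyers $i\ne0$;
- $\alpha\sqrt K$ for the $L$ pairs in group $k$;
- $n\varepsilon/2$ for the pairs in the other groups.

Since $n/(2\kappa)\le K\le n/\kappa$, Lemma 1 gives
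$$H_\varepsilon(v^e)\le4\Big(\frac{4nK}{\varepsilon^2}+\frac{L}{\alpha^2K}+\frac{4KL}{n^2\varepsilon^2}\Big)\le40\,\frac\kappa n\cdot\frac L{\alpha^2}.$$
Also $|\mathcal I|\le2n^4/\kappa\le2(\kappa/n)L/\alpha^2$, because $\varepsilon\le1/n$. ∎

For $\kappa=1$, $\varepsilon=1/n$, and constant $\delta$, we have $\Lambda=O(\log n)$ on these lists. Theorems 2 and 4 then differ by a single logarithm. The lower bound allows the learner arbitrary prices, although item prices suffice for cheap verification.

The bound also holds when all bundles are listed, for sufficiently small $\varepsilon$. Give the additional bundles value zero and set $C=1$. An $\alpha$-CE has gap at most $n\alpha$, so it still gives every buyer one of its original bundles. The new pairs have margins of at least $1/2$. They add $O(|\mathcal I|)$ to $V_\varepsilon$, which is negligible as $\varepsilon\to0$.

**Corollary 2 (Sharpness of the Radius).** Fix $\theta\in(0,1)$, a prime $n\ge1/\theta$, and $\varepsilon\le1/n$. There are lists for $n$ buyers such that every $(\varepsilon,\delta)$-correct learner needs, on some $v$,
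$$\Omega(\theta n)\cdot\sup\{V_\varepsilon(u):\operatorname{dist}(u,v)\le(1-\theta)\varepsilon\}\ \text{ queries.}$$

*Proof.* A $\theta\varepsilon$-certificate of $v$ is an $\varepsilon$-certificate of each such $u$. Apply Theorem 4 with accuracy $\theta\varepsilon$ and $\kappa=1/\theta$. ∎

### 4.3 Unit-demand Markets

**Theorem 5 (A Gap without Complements).** For infinitely many $n$, and all $\varepsilon\le1/n$, there are unit-demand lists for $n$ buyers such that every $(\varepsilon,\delta)$-correct learner needs $\Omega(n^{2/3}V_\varepsilon(v))$ queries on some $v$.

*Proof.* Let $D\geq3$ be a power of 3, and take a complete ternary tree with $K=D^2$ leaves, at height 0. Replace each edge between heights $t$ and $t+1$ by a path of $2^tD$ edges. The result has $n=\Theta(D^3)$ nodes, which are the buyers.

Each non-root node $b$ has a good $x_b$, which both $b$ and its parent list at value $2C$, where $C=4n\varepsilon$. Each leaf also lists a group of $L=nD^2$ private goods, each at value $C$. Call this market $v^0$.

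For a leaf $a$, let $S^a$ give $a$ a private good, give each proper ancestor of $a$ the good of its child toward $a$, and give each other node $b$ the good $x_b$. Its welfare is $(2n-1)C$. Any allocation without a private good has welfare at most $(2n-2)C$. Raising the values of private goods leaves the gap of such an allocation at least $C>n\varepsilon$. So Lemma 4 applies with $\alpha=\varepsilon$, and the learner needs $nD^2/(100\varepsilon^2)$ queries on some $v^e$.

Let $a$ be the leaf of $e$, and take $S^a$ with the pair $e$. Let $h(b)$ be the distance from $b$ to the path between the root and $a$. Price $x_b$ at $C-\varepsilon h(b)/2$, and private goods at zero. All tree goods are sold, so RM holds.

Buyer $b\ne a$ has utility $C+\varepsilon h(b)/2$, and buyer $a$ has utility $C+\varepsilon D$. Since $h$ changes by at most one along an edge, the $2(n-1)$ pairs with tree goods have margins of at least $\varepsilon/2$. The private pairs of $a$ have margins of at least $\varepsilon D$. Those of another leaf $b$ have margins of at least $\varepsilon h(b)/2$.

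There are $2\cdot3^t$ leaves whose lowest common ancestor with $a$ had height $t+1$ in the original tree, and each has $h(b)\ge2^tD$. So the sum of $h(b)^{-2}$ over leaves $b\ne a$ is at most $8/D^2$. By Lemma 1,
$$H_\varepsilon(v^e)\le\frac4{\varepsilon^2}\Big(8n+\frac L{D^2}+\frac{32L}{D^2}\Big)=O(n/\varepsilon^2).$$
Also $|\mathcal I|=O(nD^4)=O(n/\varepsilon^2)$. The ratio is $\Omega(D^2)=\Omega(n^{2/3})$. ∎

### 4.4 Computation versus Samples

Call a learner *efficient* if, on markets with values in $[0,1]$, it runs in time polynomial in $1/\varepsilon$ and the size of the lists, with access to an NP oracle. Such a learner reads its samples to polynomially many bits. An NP oracle solves welfare maximization, so EAA is efficient. With $\theta=1/2$, it uses $\tilde O(n^2V_\varepsilon(v))$ queries.

**Theorem 6 (Optimality of EAA among Efficient Learners).** Suppose that, for some constant $\tau\in(0,1)$, an efficient $(\varepsilon,1/100)$-correct learner uses $\tilde O(n^{2-\tau}V_\varepsilon(v))$ queries on every market. Then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses.

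*Proof.* Let $\psi(x,y)$ be a 3-CNF formula with $k\ge1$ variables in $x$ and $s\ge1$ clauses. Deciding whether some $x$ makes $\psi(x,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete [18]. Set
$$M=k+s+1,\quad D=M^{\lceil8/\tau\rceil},\quad n=kD+s+1,\quad L=nD^2,\quad\varepsilon=1/(2n).$$
The market has three kinds of buyers.

- Each variable $x_j$ has $D$ buyers, each with two bundles labeled $x_j$ and $\neg x_j$.
- Each clause has one buyer, with a bundle labeled by each of its literals and one *idle* bundle.
- A special buyer $h$ has $L$ bundles.

Two bundles of different buyers *conflict* if they carry opposite literals, or if one is idle and the other belongs to $h$. To realize these conflicts, give each bundle a private good and each conflicting pair a shared good. The bundles of $h$ have value 0, and all other nonempty bundles have value 1.

Call an allocation *full* if it serves every buyer other than $h$. Full allocations exist and are optimal, and all other allocations have gap at least 1. In a full allocation, the buyers of each variable agree, so they define an assignment $x$.

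*Suppose some $x$ makes $\psi(x,\cdot)$ unsatisfiable.* Let $S$ encode $x$, with all clause buyers idle and $h$ unserved. Let $w=\varepsilon D/2$ on the pairs of $h$, and $w=\varepsilon/4$ on the rest of $\mathcal I$. Then
$$w(S\triangle T)\le\tfrac\varepsilon2\,d(S,T)+\tfrac{\varepsilon D}2\,\mathbf 1[T\text{ serves }h].$$
If $T$ is not full, then $v(S)-v(T)\ge1\ge\varepsilon D/2$. If $T$ is full and serves $h$, then no clause buyer is idle, so its literals are consistent and satisfy $\psi$. Its assignment therefore differs from $x$, and $d(S,T)\ge D$. Thus $(S,w)$ is a certificate, and $V_\varepsilon(v)=O(n/\varepsilon^2)$.

*Suppose no such $x$ exists.* Let $(S,w)$ be any certificate. Since $g(S)\le n\varepsilon<1$, the allocation $S$ is full. Its assignment $x$ extends to a satisfying assignment of $\psi$. By changing only the clause buyers and $h$, we obtain a full allocation that gives $h$ any chosen bundle. Hence $w_e\le\varepsilon(s+1)$ for at least $L-1$ pairs. Since $n\le MD$, our choice of $D$ gives $D^2/M^2\ge n^{2-\tau/2}$, and so
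$$H_\varepsilon(v)\ge\frac{L-1}{\varepsilon^2M^2}=\Omega\big(n^{2-\tau/2}\cdot n/\varepsilon^2\big).$$

Here $\Lambda=O(\log n)$. Simulate the learner on this market, generating the noise with negligible statistical error. Accept if it stops within $n^{2-3\tau/4}\cdot n/\varepsilon^2$ queries. For large formulas, we accept with probability at least $0.98$ in the first case. By Theorem 1, we accept with probability at most $0.51$ in the second. Repetition gives $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$.

Finally, $\mathrm{BPP}^{\mathrm{NP}}\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. The Karp–Lipton theorem [14] says that $\mathrm{NP}\subseteq\mathrm P/\mathrm{poly}$ collapses the hierarchy, and it holds relative to any oracle. Applying it relative to SAT completes the proof. ∎

## 5 Conclusion and Future Directions

We characterized the cost of verifying an approximate CE in every noisy combinatorial market, up to logarithms. Discovering one costs a further factor of $\tilde\Theta(n)$ in the worst case. In polynomial time the optimal exponent rises from 1 to 2, even with an NP oracle, unless the polynomial hierarchy collapses. Against the hardest market at distance slightly more than $\varepsilon$, polynomially many welfare maximizations reduce the factor to a polylogarithm.

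Two questions remain. For unit-demand markets, our bounds place the optimal exponent between $2/3$ and $1$. For markets with complements, our algorithms may output personalized bundle prices, and we have not determined the optimal factor when item prices exist and must be found.

## Appendix

### Theoretical Proofs

*Proof of Theorem 1, part 1.* A learner may randomize among equilibria, so we construct one random perturbation that breaks each of them with constant probability. Let $H=H_\varepsilon(v)$ and $a=16/H$. Independently for each $e\in\mathcal I$, give $\xi_e$ a uniform sign and set
$$\xi_e^2=a\min(|\mathcal I|,1/U_e),$$
where $U_e$ is uniform on $(0,1)$. Then $\mathbf E[\xi_e^2]=a(1+\ln|\mathcal I|)$. For $0\le t<\sqrt{a|\mathcal I|}$, we have $\Pr(|\xi_e|>t)=\min(1,a/t^2)$.

Fix any $\varepsilon$-CE $(S,P)$ of $v$, with margins $\sigma$. By Lemma 1, $\sum_{e\in\mathcal I}a/\sigma_e^2\ge4$. The pairs with $\sigma_e^2\ge a|\mathcal I|$ contribute at most 1 to this sum. By independence, with probability at least $1-\exp(-3)$, some pair has $|\xi_e|>\sigma_e$.

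In that case, the definition of margins gives a buyer $i$ and a bundle $B\ne S_i$ with
$$|\xi_{i,B}|+|\xi_{i,S_i}|>\sigma_{i,B}.$$
Given the magnitudes, the signs satisfy $\xi_{i,B}\ge0\ge\xi_{i,S_i}$ with probability at least $1/4$, and then UM fails in $v+\xi$. So $(S,P)$ is not an $\varepsilon$-CE of $v+\xi$ with probability greater than $0.23$.

Suppose the learner stops within $q$ queries on $v$ with probability greater than $1/2$. Let $F$ be the event that it stops within $q$ queries with an output that is wrong for $v+\xi$. Then $Q_0(F)\ge0.49\cdot0.23>0.11$, while $Q_1(F)\le0.01$. By (7),
$$q>\frac{H}{400(1+\ln|\mathcal I|)}.$$

We also have $q>|\mathcal I|/2$. Otherwise, choose a pair $e$ and a sign uniformly, and change $v_e$ by $\pm Z$. With probability at least $1/4$, the learner stops on $v$ without querying $e$, and then it behaves identically in the changed market. Any fixed output is wrong for one of the two signs once $Z$ is large: lower $v_e$ if $e$ is allocated, and raise it otherwise. As $Z\to\infty$, the average error probability is thus at least $1/8-o(1)$, which contradicts correctness. ∎

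### Mathematical Programs

Program (3) minimizes a convex function under linear constraints. Given $w$, let $x=\hat v-w$ on $\hat S$ and $x=\hat v+w$ elsewhere. Then
$$x(T)-x(\hat S)=w(\hat S\triangle T)-\hat g(T).$$
One welfare maximization for $x$ therefore either confirms feasibility or finds a violated constraint.

Every feasible $w$ satisfies $w_e\le\beta+2n\|\hat v\|_\infty$. The constant vector $\beta/(2n)$ is feasible, so the optimum is at most $4n^2|\mathcal I|/\beta^2$. We may thus impose $w_e\ge\beta/(4n|\mathcal I|)$ without changing the optimum. The resulting region is bounded and contains a cube of side $\beta/(4n)$, and the objective has bounded gradient on it. The ellipsoid method [9] finds a feasible solution within a factor of 2 of the optimum, in time polynomial in $|\mathcal I|$ and the bit length of the data.
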